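# One Parameter per Atom: The Optimal Size of Deep Neural Networks for Expressing Probability Distributions from Arbitrary Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu and Lu proved that the gradient of a ReLU network can transport any absolutely continuous source distribution close to a target $\pi$ on $\mathbb R^d$, with a network size that does not depend on the source. This paper determines how far that guarantee can be improved. For every $P$ we construct a Gaussian mixture on which the gradient of every network with $P$ nonzero parameters, of any depth, takes at most $P+1$ values outside a set of arbitrarily small mass. Conversely, $(1+o(1))n$ parameters suffice to transport any source to a nearly optimal $n$-point quantizer of $\pi$. Hence, for each target with a density and a finite third moment, the best source-independent $1$-Wasserstein error is asymptotically equal to the $P$-point quantization error, including the leading constant. With width $N$ and depth $L\ge2\log_2N$, the optimal error is $\Theta((N^2L)^{-1/d})$. We also prove lower bounds for maximum mean discrepancy (MMD) and kernelized Stein discrepancy (KSD). The proofs combine an o-minimal dimension count with new compressed representations of semi-discrete Brenier potentials.

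## 1 Introduction

A generative model represents a target distribution as the image of a source distribution under a map built from a neural network. Approximation theory asks how large this network has to be.

Lu and Lu [11] gave an answer that requires nothing of the source except a density. They approximate the target by $n$ atoms and observe that the optimal transport map to these atoms is the gradient of a maximum of $n$ affine functions. This maximum is a ReLU network of width $O(n)$ and depth $\lceil\log_2n\rceil$, with $O(dn)$ nonzero parameters. Accuracy $\varepsilon$ is reached with $n=O(\varepsilon^{-d})$ in the $1$-Wasserstein distance for $d\ge3$, with $n=O(\varepsilon^{-2})$ in MMD, and with $n=O(d\varepsilon^{-2})$ in KSD.

The construction appears wasteful, because the gradient of a deep network can take exponentially many values. For example, let source and target both be uniform on $[0,1]^d$. Applying Yarotsky's interpolant of the square function [19] to each coordinate of $|x|^2/2$ gives Wasserstein error $\sqrt d\,2^{-m}$ with $O(dm)$ parameters. A lower bound on the number of atoms therefore seems to say little about the number of parameters. We show that, for guarantees valid for every source, the two numbers are asymptotically equal.

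**Our contributions.**

- We construct sources on which a network with $P$ parameters generates essentially only $P+1$ atoms. The resulting lower bounds hold for each individual target, at any depth and with arbitrary real weights. They extend to ordinary generators and to other activations.
- We prove a matching upper bound with one parameter per atom. This identifies the exact asymptotic constant in the Wasserstein distance.
- We find the optimal tradeoff between width and depth. At the depth used in [11], the width in the Wasserstein bound can be lowered from order $n$ to order $\sqrt{n/\log n}$, and no further.

The potentials in both upper bounds are convex, so their gradients remain optimal transport maps.

**Related work.** For ordinary ReLU generators, Yang, Li and Wang [18] proved the source-independent Wasserstein bound $O((N^2L)^{-1/d})$. We show that it is sharp for every target with a density, and that gradients of convex networks attain it as well. Bailey and Telgarsky [2] obtained lower bounds for low-dimensional uniform sources by counting affine pieces. These bounds decay exponentially with depth. Huang et al. [9] proved sharp rates for recurrent generators, with a lower bound that fixes the source and selects a hard target from a packing. We fix the target and select the source. Park and Kim [13] give sharp rates for max-affine approximation in terms of the number $n$ of pieces, and realize $n$ pieces with $(d+1)n$ parameters.

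The closest precedents for our lower bound concern interpolation. Sontag [15] used a dimension count to show that shattering all generic $k$-point sets requires $(k-1)/2$ parameters. Siegel [14] made this quantitative, and concluded that bit extraction [4, 20] fails on irregularly spaced data. Our argument is also related to the behavior of indiscernible sequences in model theory [10]. A generator is free to decide which input goes to which output, and it can rescale any small part of an absolutely continuous source. We therefore need a structural statement about all networks on one family of open sets.

Our upper bounds use Matoušek's partition theorem [12] and a matrix multiplication bound of Brockett and Dobkin [5], applied in the spirit of Uhlig's mass production of circuits [16]. They also adapt the Macbeath-region method [1, 3]. The square-root saving in width is known for univariate piecewise linear functions [6].

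**Notations.** Let $\sigma(t)=\max(t,0)$ and $\operatorname{clip}(t)=\sigma(t)-\sigma(t-1)$.

**Definition 1.1.** A ReLU network of depth $L$ is a function $u=A_L\circ\sigma\circ\cdots\circ\sigma\circ A_0:\mathbb R^d\to\mathbb R$, where the $A_i$ are affine and $\sigma$ acts coordinatewise. Its *width* is the largest number of neurons in a hidden layer. Its *size* is the number of nonzero weights and biases. We write $\mathcal N(P)$ for the networks of size at most $P$, and $\mathcal N(N,L)$ for those of width at most $N$ and depth at most $L$.

A *source* is an absolutely continuous probability measure, and $T_\#\mu$ is the image of $\mu$ under $T$. We put $M_p=\int|y|^p\,d\pi$. The constants $c,C$, and those implicit in $O(\cdot)$, depend only on $d$ unless stated otherwise.

Section 2 states the main result. Sections 3 and 4 present the ingredients of the lower and upper bounds. All proofs are in the appendices.

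## 2 Problem Description and Main Result

For a class $\mathcal N$ of networks, the best error that can be promised for every source is
$$
\mathcal E(\mathcal N,\pi)=\sup_{\text{sources }\mu}\ \inf_{u\in\mathcal N}\ \mathcal W_1\big((\nabla u)_\#\mu,\pi\big).
$$
The Wasserstein part of [11, Theorem 2.1] is an upper bound on this quantity.

**Wasserstein distance and quantization.** The distance $\mathcal W_1(\nu,\pi)$ is the supremum of $\int g\,d(\nu-\pi)$ over $1$-Lipschitz $g$. The distance from $\pi$ to the measures with at most $n$ atoms is
$$
q_n(\pi)=\inf_{|S|\le n}\int\operatorname{dist}(y,S)\,d\pi(y).
$$
Let $f$ be the density of the absolutely continuous part of $\pi$. If $M_3<\infty$, Zador's theorem [8, Theorem 6.2] gives
$$
n^{1/d}q_n(\pi)\to Q_d\|f\|_{d/(d+1)},\tag{2.1}
$$
where $Q_d>0$ depends only on $d$.

**MMD and KSD.** We use the Gaussian kernel $k(x,y)=e^{-|x-y|^2/2}$, which satisfies all the assumptions of [11]. Then $\mathrm{MMD}^2(\nu,\pi)=\iint k\,d(\nu-\pi)\,d(\nu-\pi)$ and $\mathrm{KSD}^2(\nu,\pi)=\iint k_\pi\,d\nu\,d\nu$. Here, with $s_\pi=\nabla\log\pi$,
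$$
k_\pi(x,y)=s_\pi(x)\cdot s_\pi(y)\,k+s_\pi(x)\cdot\nabla_yk+s_\pi(y)\cdot\nabla_xk+\operatorname{Tr}\nabla_x\nabla_yk .
$$

### 2.1 Main result

**Theorem 2.1 (Main theorem).** *Let $\pi$ be a probability measure on $\mathbb R^d$ with $M_3<\infty$.*

1. *There are integers $n_P=(1-o(1))P$, independent of $\pi$, such that for all $P\ge P_0(d)$,*
$$
q_{P+1}(\pi)\le\mathcal E(\mathcal N(P),\pi)\le q_{n_P}(\pi)+C(1+M_3)P^{-2}.
$$
*In particular,*
$$
\lim_{P\to\infty}P^{1/d}\,\mathcal E(\mathcal N(P),\pi)=Q_d\|f\|_{d/(d+1)}.
$$

2. *For $N\ge N_0(d)$ and $L\ge2\log_2N$,*
$$
q_{(d+4)N^2L}(\pi)\le\mathcal E(\mathcal N(N,L),\pi)\le C(1+M_3)(N^2L)^{-1/d}.
$$

3. *Let $\pi$ be the standard Gaussian, $0<\varepsilon<1$ and $d\ge9\ln(2/\varepsilon)$. If for every source $\mu$ some $u\in\mathcal N(P)$ has $\mathrm{MMD}((\nabla u)_\#\mu,\pi)\le\varepsilon$, then $P+1\ge2/(3\varepsilon^2)$. The same requirement for KSD forces $P+1\ge2d/(3\varepsilon^2)$.*

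*The upper bounds remain true when $u$ is required to be convex on $\mathbb R^d$.*

Thus, when $f\ne0$, the least size that guarantees Wasserstein error $\varepsilon$ is
$$
(1+o(1))\big(Q_d\|f\|_{d/(d+1)}/\varepsilon\big)^d .
$$
At depth $\lceil\log_2n\rceil$ with $n\asymp\varepsilon^{-d}$, the least width has order $\varepsilon^{-d/2}/\sqrt{\log(1/\varepsilon)}$. Part 3 shows that, in high dimension, the number of parameters must be at least of the order of the complexity parameter $n$ of [11].

The hard source above depends on $P$. A single smooth source works for all large $P$, at the cost of an arbitrarily slowly decaying factor.

**Theorem 2.2.** *Let $\delta_P\to0$. There is a countable mixture $\mu$ of Gaussians with identity covariance such that, for all large $P$, all $u\in\mathcal N(P)$ and all targets $\pi$ with a bounded density $f$,*
$$
\mathcal W_1((\nabla u)_\#\mu,\pi)\ge\delta_P\,(P\|f\|_\infty)^{-1/d}.
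$$

So the exponent $d$ cannot be improved even if constants may depend on both the source and the target.

**Proof strategy.** The breakpoints of a network with $P$ parameters form a hypersurface with $P$ degrees of freedom. We build a long chain of overlapping boxes that no such hypersurface can cut in more than $P$ well-separated places. The gradient is constant between the cuts, which gives the lower bounds. For the upper bounds we start from the semi-discrete potential of [11], but avoid evaluating all its affine pieces. A small subnetwork decides which pieces can be maximal at the given input, and only those are retrieved from a weight matrix.

## 3 Collapse of Generators onto Few Atoms

Fix an o-minimal expansion of the real field; "definable" refers to this structure [7]. Semialgebraic sets suffice for ReLU networks. By Wilkie's theorem [17] one may also allow the exponential function, and hence sigmoid and softmax units.

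A *coloring with $P$ parameters* is a definable map $(\theta,x)\mapsto c_\theta(x)$ from $\mathbb R^P\times\mathbb R^d$ to a finite set. The number of colors is unrestricted.

**Proposition 3.1.** *Given finitely many colorings and $\eta>0$, there is a finite mixture $\mu$ of Gaussians with identity covariance with the following property. If $c$ is one of the colorings and has $P$ parameters, then for every $\theta$ some $P+1$ color classes of $c_\theta$ have total $\mu$-measure at least $1-\eta$.*

Coloring inputs by their activation patterns gives the main result of this section.

**Theorem 3.1.** *For every $\bar P$ and $\eta>0$ there is such a mixture $\mu$ for which the following holds. For all $P\le\bar P$ and $u\in\mathcal N(P)$, the measure $(\nabla u)_\#\mu$ gives mass at least $1-\eta$ to a set of at most $P+1$ points.*

Coloring inputs by the approximate position of the output covers ordinary generators.

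**Proposition 3.2.** *Let $\mathcal G$ be a finite union of definable families of maps $\mathbb R^{d'}\to\mathbb R^d$, each with $P$ real parameters. If $M_1<\infty$, then*
$$
\sup_{\text{sources }\mu\text{ on }\mathbb R^{d'}}\ \inf_{G\in\mathcal G}\mathcal W_1(G_\#\mu,\pi)\ge q_{P+1}(\pi).
$$

Skip connections and shared weights are allowed here. Taking $P=O(N^2L)$ and using (2.1) shows that the rate of [18] is optimal.

## 4 Compressing Semi-discrete Optimal Transport Maps

We say that a class $\mathcal N$ *realizes* a finite set $Y\subset\mathbb R^d$ if, for every source $\mu$, every probability measure $\nu$ on $Y$ and every $\eta>0$, some convex $u\in\mathcal N$ satisfies $\mathcal W_1((\nabla u)_\#\mu,\nu)\le\eta$.

**Theorem 4.1.**

1. *Let $b=\lceil2\log_2n\rceil$. Networks of size $n+o(n)$ realize every $n$-point subset of $2^{-b}\mathbb Z^d\cap[-2^b,2^b]^d$. The term $o(n)$ depends only on $n$ and $d$.*
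2. *For $N\ge N_0(d)$ and $L\ge2\log_2N$, the class $\mathcal N(N,L)$ realizes a set $Y$ with $\operatorname{dist}(y,Y)\le C(1+|y|^2)(N^2L)^{-1/d}$ for all $y\in\mathbb R^d$.*

Both parts compute, exactly on a large cube, a potential of the form
$$
\varphi_Y(x)=\max_{y\in Y}\{x\cdot y-\psi(y)\}.\tag{4.1}
$$
The offsets $\psi(y)$ depend on the source, and no fixed precision suffices for them.

**One parameter per atom.** The slopes have few digits, so many of them fit in one weight. Each offset occupies a weight of its own. A continuous network cannot switch abruptly between lists of pieces, so it must read the table of offsets several times in parallel. Rectangular matrix multiplication performs all these reads at essentially the price of one.

**Square-root width.** For $d\ge3$, the cells on which (4.1) is affine can be pairwise adjacent, which obstructs a local construction. We show that a suitable choice of $Y$ makes $\varphi_Y$ locally simple for all $\psi$ at once.

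**Proposition 4.1.** *Let $s\ge s_0(d)$ be an integer and $q=\lceil s^{2/d}\rceil$. There is a set $Y\subset[0,1]^d$, with one point in each of the $q^d$ subcubes of side $1/q$, with the following property. For every strictly convex $\psi:\mathbb R^d\to\mathbb R$ there are $O(s)$ pairs $(T_i,Y_i)$ such that:*

- *each $T_i$ is a minimum of $O(1)$ affine functions, and each $Y_i\subset Y$ has $O(s)$ points;*
- *the sets $\{T_i>0\}$ cover $\mathbb R^d$;*
- *$\varphi_Y=\varphi_{Y_i}$ on $\{T_i>0\}$.*

## 5 Conclusion

For guarantees that hold for every source, a network with $P$ parameters is asymptotically as accurate in $\mathcal W_1$ as the best measure with $P$ atoms. The width in the theorem of Lu and Lu can be reduced to about its square root, while the order of the parameter count is optimal for fixed $d\ge3$.

The hard sources have extremely widely separated components, and the lower bounds are not claims about a single Gaussian or uniform source. The upper bounds are for fixed dimension and use unrestricted real weights. For MMD and KSD, a factor $O(d)$ remains between our lower bounds and the size of the networks in [11].

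## Broader Impact

This work is theoretical. It shows that a guarantee beating quantization must use some property of the source beyond absolute continuity.

## References

[1] S. Arya, G. D. da Fonseca, and D. M. Mount. Optimal approximate polytope membership. *SODA*, 2017.

[2] B. Bailey and M. Telgarsky. Size-noise tradeoffs in generative networks. *NeurIPS*, 2018.

[3] I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35, 1988.

[4] P. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

[5] R. W. Brockett and D. Dobkin. On the number of multiplications required for matrix multiplication. *SIAM J. Comput.*, 5, 1976.

[6] I. Daubechies, R. DeVore, S. Foucart, B. Hanin, and G. Petrova. Nonlinear approximation and (deep) ReLU networks. *Constr. Approx.*, 55, 2022.

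[7] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[8] S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[9] L. Huang, L. Pang, T. Wang, and J. Lin. Rate-optimal all-time Wasserstein generation by fixed ReLU recurrences. arXiv:2612.36284, 2026.

[10] I. Kaplan, A. Onshuus, and A. Usvyatsov. Additivity of the dp-rank. *Trans. Amer. Math. Soc.*, 365, 2013.

[11] Y. Lu and J. Lu. A universal approximation theorem of deep neural networks for expressing probability distributions. *NeurIPS*, 2020.

[12] J. Matoušek. Efficient partition trees. *Discrete Comput. Geom.*, 8, 1992.

[13] Y. Park and Y. Kim. Structure-preserving neural approximation of convex, semiconvex, and quasiconvex functions. arXiv:2611.24325, 2026.

[14] J. W. Siegel. Sharp lower bounds on interpolation by deep ReLU neural networks at irregularly spaced data. arXiv:2302.00834, 2023.

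[15] E. D. Sontag. Shattering all sets of $k$ points in "general position" requires $(k-1)/2$ parameters. *Neural Computation*, 9, 1997.

[16] D. Uhlig. On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements. *Math. Notes*, 15, 1974.

[17] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9, 1996.

[18] Y. Yang, Z. Li, and Y. Wang. On the capacity of deep generative networks for approximating distributions. *Neural Networks*, 145, 2022.

[19] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

[20] D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018.

# Appendix

## A Proofs for Section 3

We use cell decomposition and three standard facts about definable sets [7, Chapters 3–4]. The boundary of a subset of $\mathbb R^d$ has dimension less than $d$. Projections do not increase dimension. A set whose fibers over $\mathbb R^P$ have dimension at most $e$ has dimension at most $P+e$.

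### A.1 Proof of Proposition 3.1

A *growth function* is a continuous nondecreasing $h:[0,\infty)\to[0,\infty)$ with $h(t)\ge t+1$. A point $(s_1,\dots,s_m)$ is *$h$-sparse* if $s_1\ge h(0)$ and $s_{i+1}\ge h(s_i)$ for all $i$.

**Lemma A.1.** *If $Z\subset\mathbb R^m$ is definable and $\dim Z<m$, then for some growth function $h$ the set $Z$ contains no $h$-sparse point.*

*Proof.* For $m=1$ the set $Z$ is finite. For $m>1$, take a cell decomposition adapted to $Z$, and let $D$ be the union of the open cells of the induced decomposition of $\mathbb R^{m-1}$. Over each open cell, $Z$ is a finite union of graphs of continuous functions.

By induction there is $h'$ such that all $h'$-sparse points of $\mathbb R^{m-1}$ lie in $D$. Those with last coordinate at most $t$ form a compact set. Since the open cells are disjoint and cover this set, it meets each of them in a compact set. The functions above are therefore bounded on it, by some $\beta(t)$ that is nondecreasing in $t$. Any growth function $h>\max(h',\beta)$ works. ∎

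Consider a coloring with $P$ parameters. Let $B_\theta$ be the union of the boundaries of the color classes of $c_\theta$. Then $\dim B_\theta\le d-1$, and $c_\theta$ is locally constant outside $B_\theta$. The definable set
$$
Z=\{(x^0,\dots,x^P):\ \exists\theta\ \ x^0,\dots,x^P\in B_\theta\}\subset\mathbb R^{(P+1)d}
$$
has dimension at most $P+(P+1)(d-1)=(P+1)d-1$. Lemma A.1 gives a growth function $h$ for $Z$, and any larger growth function also works. We may thus use one $h$ for all the colorings, and assume $h(t)\ge t+T$ for a large constant $T$.

Put $t_0=h(0)$ and $t_{i+1}=h(t_i)$. Define open boxes
$$
U_a=\prod_{j=1}^d\,(t_{a+3j},\,t_{a+3j+2}),\qquad a=1,\dots,A.
$$
Consecutive boxes intersect. If $x\in U_a$, then $x_{j+1}>t_{a+3j+3}\ge h(x_j)$. If also $x'\in U_{a'}$ with $a'\ge a+3d$, then $x'_1>t_{a+3d+3}\ge h(x_d)$. So points taken from boxes whose indices increase in steps of at least $3d$ concatenate to an $h$-sparse point.

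Fix $\theta$, and call $a$ *bad* if $U_a$ meets $B_\theta$. By the choice of $h$, there are no $P+1$ bad indices with gaps of at least $3d$. A greedy choice therefore covers all bad indices by at most $P$ intervals of $3d$ consecutive integers. The indices outside these intervals form at most $P+1$ runs. The union of the boxes in a run is connected and misses $B_\theta$, so it has a single color.

Let $\mu$ be the uniform mixture of the Gaussians with identity covariance located at the centers of the boxes. For large $T$, each has mass at least $1-\eta/2$ in its own box. The runs then carry mass at least $1-\eta/2-3dP/A$. For large $A$ this is at least $1-\eta$ for all the colorings. ∎

### A.2 Proof of Theorem 3.1

A neuron whose incoming weights and bias all vanish can be deleted. This leaves at most $P$ neurons in a network of size $P$. Hence $\mathcal N(P)$ is covered by finitely many acyclic architectures with $P$ real parameters each.

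For each such architecture with $P\le\bar P$, color $x$ by the set of neurons with positive preactivation. This is a semialgebraic coloring with $P$ parameters. On a color class, $u$ agrees with one affine function, so $\nabla u$ is constant almost everywhere on that class. Apply Proposition 3.1. ∎

### A.3 Proof of Proposition 3.2

**Lemma A.2.** *Let $M_1<\infty$, $R>2M_1$ and $1\le|S|\le n$. Suppose $\nu$ gives mass at least $1-\eta$ to $\{y:\operatorname{dist}(y,S)\le\delta\text{ or }|y|\ge R\}$. Then*
$$
\mathcal W_1(\nu,\pi)\ge q_n(\pi)-\delta-R\eta-\int_{|y|>R/2-M_1}(|y|+2M_1)\,d\pi .
$$

*Proof.* The function $g(y)=\min\{\operatorname{dist}(y,S),\sigma(R-|y|)\}$ is $1$-Lipschitz, and $\int g\,d\nu\le\delta+R\eta$.

If $S$ has no point of norm at most $2M_1$, then $g(y)\ge2M_1-|y|$, so $\int g\,d\pi\ge M_1\ge q_n(\pi)$. Otherwise $\operatorname{dist}(y,S)\le|y|+2M_1$ for all $y$, and so $g(y)=\operatorname{dist}(y,S)$ for $|y|\le R/2-M_1$. The bound follows in both cases. ∎

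Partition $[-R,R]^d$ into finitely many boxes of diameter at most $\delta$, and take the complement of the cube as one more cell. Color $x$ by the cell containing $G(x)$. Proposition 3.1 gives a source $\mu$ such that every $G_\#\mu$ satisfies the hypothesis of Lemma A.2 with $n=P+1$. Let $\delta,\eta\to0$, and then $R\to\infty$. ∎

## B Three Lemmas for the Constructions

The first lemma reduces transport to computing (4.1) on a cube $X=[-R,R]^d$. The coordinatewise projection $\Pi$ onto $X$ is a ReLU network with one hidden layer.

**Lemma B.1.** *Let $Y$ be finite, $\nu$ a probability measure on $Y$, $\mu$ a source and $\eta>0$. There are a cube $X$, constants $\alpha,\alpha'$ and a strictly convex $\psi:\mathbb R^d\to\mathbb R$ such that:*

1. *no affine function agrees with $\psi$ at $d+2$ points of $Y$;*
2. *the function $u(x)=\max\{\varphi_Y(\Pi x),\ \alpha|x|_1+\alpha'\}$ is convex, and $\mathcal W_1((\nabla u)_\#\mu,\nu)\le\eta$.*

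*Proof.* Take $\rho\ge1$ with $Y\subset[-\rho,\rho]^d$, and a small $\eta'>0$. Choose $R$ so that $U=\{|x|_1<R/3\}$ has $\mu(U)\ge1-\eta'$. Let $\mu'$ be $\mu$ conditioned on $U$. Semi-discrete optimal transport [11, Theorem 4.2] gives numbers $m_y$ such that $\varphi_0(x)=\max_{y\in\operatorname{supp}\nu}\{x\cdot y-m_y\}$ satisfies $(\nabla\varphi_0)_\#\mu'=\nu$.

The function $\psi_0(y)=\max_{x\in X}\{x\cdot y-\varphi_0(x)\}$ is convex, and $\psi_0(y)\le m_y$ on $\operatorname{supp}\nu$. Hence $\max_{y\in Y}\{x\cdot y-\psi_0(y)\}=\varphi_0(x)$ on $X$. At each $x\in U$ where $\varphi_0$ is differentiable, the unique maximizer is $\nabla\varphi_0(x)$.

Let $\psi=\psi_0+\delta|y|^2+\chi$, where $\chi$ is a combination of smooth bumps at the points of $Y$, with values and Hessian bounded by $\delta$. Then $\psi$ is strictly convex. Any $d+2$ points satisfy a nontrivial affine relation. For generic bump coefficients the values of $\psi$ violate this relation, which gives property 1. For small $\delta$ we have $\nabla\varphi_Y=\nabla\varphi_0$ outside a set of $\mu'$-measure $\eta'$.

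Put $W(x)=\varphi_Y(0)+2\rho|x|_1-\rho R$. Since $|\varphi_Y(x)-\varphi_Y(0)|\le\rho|x|_1$, we have $W\le\varphi_Y$ on $U$ and $W\ge\max(\varphi_Y,\varphi_Y\circ\Pi)$ outside $X$. Thus $u=\max(\varphi_Y\circ\Pi,W)=\max(\varphi_Y,W)$ is convex and equals $\varphi_Y$ on $U$. The law of $\nabla u$ is supported in $[-2\rho,2\rho]^d$ and is within $2\eta'$ of $\nu$ in total variation. Its Wasserstein distance to $\nu$ is at most $8\rho\sqrt d\,\eta'$. ∎

The second lemma selects among $B$ alternatives continuously. For $w\in[0,1]^B$ and an integer $K$, put $c_a=w_1+\dots+w_a$ and
$$
z^r_a=\operatorname{clip}\big(\min\{r-3c_{a-1},\,3c_a-r\}\big),\qquad r=1,\dots,3K.\tag{B.1}
$$

**Lemma B.2.** *Let $F(x,z)$ be $\Lambda$-Lipschitz in $z\in[0,1]^B$, and suppose $F(x,e_a)=\varphi_a(x)$ for the standard basis vectors $e_a$. Define*
$$
V=\max_{r\le3K}\Big\{F(x,z^r)-\Lambda\Big(1-\sum_az^r_a\Big)\Big\}.
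$$
*Then $V\le\max_a\varphi_a(x)$. Moreover, $V\ge\varphi_a(x)$ whenever $w_a=1$ and $c_a\le K$.*

*Proof.* The intervals $(3c_{a-1},3c_a)$ are disjoint, so each $z^r$ equals $te_a$ for some $a$ and some $t\in[0,1]$. Then $F(x,te_a)-\Lambda(1-t)\le\varphi_a(x)$. If $w_a=1$ and $c_a\le K$, the interval $[3c_{a-1}+1,3c_a-1]$ has length one. It contains an integer $r\le3K$, and for this $r$ we have $z^r=e_a$. ∎

To multiply a coordinate by a binary digit we use
$$
\operatorname{gate}(t,z)=\sigma(t+Rz)-\sigma(t-Rz)-Rz,
$$
which equals $tz$ when $|t|\le R$ and $z\in\{0,1\}$.

The third lemma is a form of the result of Brockett and Dobkin [5], and we include a proof. A *bilinear algorithm* computes its outputs as linear combinations of products. Each product multiplies a linear form in the matrix by a linear form in the vectors.

**Lemma B.3.** *For every $J$ and $\gamma>0$ there is $\ell$ such that an $\ell\times\ell$ matrix can be applied to $J$ vectors by a bilinear algorithm with at most $(1+\gamma)\ell^2$ products.*

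*Proof.* Let $A$ be a $p\times p$ matrix. The $p^2+2p$ products
$$
A_{ij}(v_j+w_i),\qquad\Big(\sum_jA_{ij}\Big)w_i,\qquad\Big(\sum_iA_{ij}\Big)v_j
$$
yield both $Av$ and $A^\top w$. With $D=A-A^\top$, the $p(p+1)/2$ products $D_{ij}(w_i+w_j)$ for $i<j$ and $(\sum_jD_{ij})w_i$ yield $Dw$.

Take $m$-th tensor powers of these two algorithms, so that the rows and columns of $A$ are indexed by $\{1,\dots,p\}^m$. For $S\subset\{1,\dots,m\}$, let $A^S$ be obtained by exchanging the row and column indices in the positions in $S$. The first power computes all $A^Sw_S$ for independent vectors $w_S$. The second computes $\sum_S(-1)^{|S|}A^Sw$.

Choose $w_\emptyset=v$ and $w_S=w$ for $S\ne\emptyset$. We obtain $Av$ directly and $Aw$ by subtraction. The number of products is
$$
p^{2m}\Big[\big(1+\tfrac2p\big)^m+\big(\tfrac12+\tfrac1{2p}\big)^m\Big].
$$
The bracket is arbitrarily close to $1$ if $m$ and then $p$ are large. The $\lceil\log_2J\rceil$-th tensor power of this two-vector algorithm handles $J$ vectors. ∎

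## C Proof of Theorem 4.1, Part 1

Take $\psi$ and $X$ from Lemma B.1, let $n$ be large, and fix $\gamma>0$. In this appendix, implicit constants may also depend on $\gamma$. We compute $\varphi_Y$ on $X$ by a graph of affine and ReLU nodes, and arrange it in layers at the end. Put $\beta=1/(8(d+1))$ and $K=8(d+1)^2$.

We use the following theorem [12, Theorem 3.1]. *For $2\le m<n$, any $n$ points in $\mathbb R^{d+1}$ can be partitioned into classes with sizes in $[m,2m)$, each contained in a relatively open simplex, so that every hyperplane crosses $O((n/m)^{1-1/(d+1)})$ of the simplices.* A hyperplane *crosses* a simplex if it meets it without containing it.

**Step 1: few lists are candidates.** Apply the theorem to the points $(y,\psi(y))$, $y\in Y$, with $m=\lceil n^{3/4}\rceil$. By shrinking each simplex, and truncating it if it is unbounded, we find inside it a compact polytope with $O(1)$ vertices that still contains its class.

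Split each class into $O(n^{1/12})$ lists of length $s=\lceil n^{2/3}\rceil$, padding the last list by repetition. The total number $M$ of lists satisfies $Ms\le n+O(n^{11/12})$.

For a list $a$, let $\varphi_a(x)$ be the maximum of $x\cdot y-t$ over its entries $(y,t)$. Let $h_a(x)$ be the same maximum over the polytope of its class. Let $g(x)$ be the same maximum over the first entries of all the lists. Define
$$
\mathcal A(x)=\{a:h_a(x)\ge g(x)\}.
$$
Every list with $\varphi_a(x)=\varphi_Y(x)$ belongs to $\mathcal A(x)$.

If $a\in\mathcal A(x)$, its polytope contains a point with $x\cdot y-t\ge g(x)$. It also contains the first entry of $a$, where $x\cdot y-t\le g(x)$. So it meets the hyperplane $\{(y,t):t=x\cdot y-g(x)\}$. By property 1 of Lemma B.1, this hyperplane does not contain the class, and therefore crosses its simplex. It follows that $|\mathcal A(x)|=O(n^{1/3-2\beta})$.

**Step 2: separating the candidates.** The set $\mathcal A(x)$ is determined by the signs of $O(M^2)$ affine functions of $x$. It therefore takes $O(M^{2d})=O(n^{2d/3})$ values.

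Assign the lists independently and uniformly to $G=\lceil n^{1/3-\beta}\rceil$ blocks. A given value $\mathcal A$ has more than $K$ members in some block with probability at most $G(|\mathcal A|/G)^{K+1}=O(n^{1/3-d-1})$. By a union bound, we can fix an assignment in which every $\mathcal A(x)$ has at most $K$ members in each block. Empty blocks are discarded.

For any $K+1$ lists in one block, the maximum of $g-h_a$ over these lists is positive on $X$. By compactness, all these maxima are at least some $\delta>0$. Put
$$
w_a(x)=\operatorname{clip}\big(1+(h_a(x)-g(x))/\delta\big).
$$
For $x\in X$, at most $K$ of the $w_a$ in each block are nonzero, and $w_a=1$ for all $a\in\mathcal A(x)$. In each block, form the vectors $z^1,\dots,z^{3K}$ of (B.1). So far we have used $O(M)$ nodes, $O(M^2)=o(n)$ edges and depth $O(\log n)$.

**Step 3: reading the offsets.** For a block with $B$ lists, let $\Psi$ be the $s\times B$ matrix whose columns hold their offsets. We compute $\Psi z^1,\dots,\Psi z^{3K}$ by Lemma B.3 with $J=3K$. To do so, pad $\Psi$ with zeros and view it as an $\ell\times\ell$ array of submatrices. A bilinear algorithm remains valid when scalars are replaced by submatrices and subvectors.

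Each product now applies a fixed $\lceil s/\ell\rceil\times\lceil B/\ell\rceil$ matrix to a vector. The products use at most $(1+\gamma)(s+\ell)(B+\ell)$ edges. The number of other edges, and the number of nodes, is $O(s+B)$. Summing over blocks, the number of edges is at most
$$
(1+\gamma)(s+\ell)(M+\ell G)+O(Gs+M)=(1+\gamma+o(1))n .
$$

**Step 4: reading the slopes.** Each coordinate of a point of $Y$ has the form $-2^b+\sum_{i=0}^{2b+1}2^{i-b}\epsilon_i$ with binary digits $\epsilon_i$. Divide each list into $\lceil s/b\rceil$ segments of at most $b$ entries. Store the $O(b^2)$ digits of segment $j$ of list $a$ in one integer $I_{a,j}$. Computing $\sum_aI_{a,j}z^r_a$ for all blocks, all $j$ and all $r$ takes $3KM\lceil s/b\rceil=O(n/\log n)$ edges.

The leading digit of an integer $I\in[0,2^p)$ is $\operatorname{clip}(I-2^{p-1}+1)$. Subtracting its contribution and repeating extracts all the digits. Using $\operatorname{gate}$, we then obtain $x\cdot y$ for every entry of list $a$ whenever $z^r=e_a$. Subtract the offsets from Step 3 and take the maximum over the $s$ entries with a binary tree.

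The result is $F(x,z^r)$ for a continuous piecewise linear, hence Lipschitz, function $F$ with $F(x,e_a)=\varphi_a(x)$ on $X$. Form the value $V$ of Lemma B.2 in each block. By Steps 1 and 2, the maximum of these values over the blocks is $\varphi_Y(x)$. The decoding and all the maxima use $O(Gsb)=O(n^{1-\beta}\log n)$ nodes and edges, and depth $O(\log^2n)$.

**Step 5: layering.** Feed $\Pi x$ into this graph, so that all node values are bounded. An affine node becomes a single ReLU neuron if we add a large constant to it and correct the biases of its successors. Carry every node through all later layers, at a cost of one weight per layer. Each edge of the graph then becomes one weight. The copies and biases add $O(n^{1-\beta}\log^3n)$ parameters.

Finally, carry $|x|_1$ to the last layer and form the function $u$ of Lemma B.1. Its size is at most $(1+\gamma+o(1))n$, uniformly in $Y$, $\psi$ and $X$. Since $\gamma$ is arbitrary, the claim follows. ∎

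## D Proof of Theorem 4.1, Part 2

### D.1 Proof of Proposition 4.1

Let $\Omega=[0,1]^d$, and let $\mathbb B$ be the closed unit ball. Ellipsoids are dilated about their centers. Fix the constants
$$
\kappa=(d(2d+1))^d,\qquad\rho=(d+1)\kappa,\qquad\gamma=\frac1{2\kappa\sqrt d},\qquad\lambda=\frac{10d\rho}{\gamma}.
$$

**Step 1: the set $Y$.** Choose one uniform point in each subcube, independently. We claim that, for large $s$, the following holds with positive probability:

$(\ast)$ *Every ellipsoid $E\subset\Omega$ of volume $1/s$ meets $Y$, and $|Y\cap\lambda E|\le6(4\lambda)^ds$.*

Write such an ellipsoid as $z+A\mathbb B$. Then $\|A\|\le\sqrt d$, so all singular values of $A$ are at least $c/s$. Take a maximal $c/(2s)$-separated family of these pairs $(z,A)$ in the metric $|z-z'|+\|A-A'\|$. It has $s^{O(1)}$ members. For each $E$, a nearest member $E'$ satisfies $\frac12E'\subset E$ and $\lambda E\subset2\lambda E'$.

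The number of points of $Y$ in a fixed set is a sum of independent Bernoulli variables, and $s^2\le q^d\le2^ds^2$. Thus $\frac12E'$ misses $Y$ with probability at most $e^{-2^{-d}s}$. The number of points in $2\lambda E'$ has mean at most $(4\lambda)^ds$. By Chernoff's bound it exceeds $6(4\lambda)^ds$ with probability at most $2^{-s}$. A union bound proves the claim. Fix a set $Y$ satisfying $(\ast)$.

**Step 2: superlevel sets with overlapping cores are comparable.** Let $\psi$ be strictly convex, and put $f_x(y)=x\cdot y-\psi(y)$. Let $t=(2d/\gamma)^d/s$, which is less than $1$ for large $s$. The level sets of $f_x$ are null, so there is $\tau_x$ such that the convex body
$$
S_x=\{y\in\Omega:f_x(y)\ge\tau_x\}
$$
has volume $t$. By John's theorem there are a point $z_x$ and an origin-centered ellipsoid $E_x$ with $z_x+E_x\subset S_x\subset z_x+dE_x$. In particular, $d^{-d}t\le\operatorname{vol}E_x\le t$. Call $z_x+\frac12E_x$ the *core* of $x$.

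We claim that if the cores of $x$ and $x'$ share a point $z$, then
$$
\kappa^{-1}E_{x'}\subset E_x\subset\kappa E_{x'}.\tag{D.1}
$$
Consider the nested sets
$$
\Sigma(h)=\{w:\ z\pm w\in\Omega,\ \ \psi(z+w)+\psi(z-w)-2\psi(z)\le2h\}.
$$
For $h_x=f_x(z)-\tau_x$, the defining inequality reads $f_x(z+w)+f_x(z-w)\ge2\tau_x$. It holds if both points $z\pm w$ lie in $S_x$, and it forces at least one of them to lie in $S_x$. Hence
$$
\tfrac12E_x\subset\Sigma(h_x)\subset(d+\tfrac12)E_x,
$$
and the same holds for $x'$.

By symmetry, assume $h_x\le h_{x'}$. Then $E_x\subset(2d+1)E_{x'}$. In coordinates where $E_{x'}=\mathbb B$, the semiaxes of $E_x$ are at most $2d+1$ and have product at least $d^{-d}$. Each is therefore at least $1/\kappa$, which proves (D.1).

Choose a maximal family $x_1,\dots,x_M$ with pairwise disjoint cores. Comparing volumes gives $M\le(2d)^d/t=O(s)$.

**Step 3: the tests.** Fix $a\le M$, and use affine coordinates for $y$ in which $z_{x_a}+E_{x_a}=\mathbb B$. Let
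$$
\Gamma=\{v\in\tfrac\gamma2\mathbb Z^d\cap\Omega:\ \rho<|v|\le3\rho\}.
$$
For each closed cube $Q\subset\mathbb B$ of the grid $\gamma\mathbb Z^d$, define
$$
T_{a,Q}(x)=\min\{f_x(v)-f_x(v'):\ v\text{ a vertex of }Q,\ v'\in\Gamma\}.
$$
If $\Gamma$ is empty, set $T_{a,Q}=1$. There are $O(s)$ pairs $(a,Q)$, and each $T_{a,Q}$ is a minimum of $O(1)$ affine functions of $x$.

Let $E$ be the ball concentric with $Q$ whose volume in the original coordinates is $1/s$. Its radius $(s\operatorname{vol}E_{x_a})^{-1/d}$ lies in $[\gamma/(2d),\gamma/2]$. So $E\subset Q\subset\Omega$ and $4\rho\mathbb B\subset\lambda E$. Put $Y_{a,Q}=Y\cap\lambda E$. By $(\ast)$, this set is nonempty and has $O(s)$ points.

*Some test is positive.* Given $x$, maximality gives an index $a$ and a point $z$ in the cores of both $x$ and $x_a$. In the coordinates for $a$ we have $|z|\le\frac12$, and (D.1) gives
$$
z+\tfrac1{2\kappa}\mathbb B\subset S_x\subset\rho\mathbb B .
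$$
A grid cube $Q$ containing $z$ has diameter $1/(2\kappa)$, so it lies in $S_x\cap\mathbb B$. Since $\Gamma\subset\Omega\setminus S_x$, we get $T_{a,Q}(x)>0$.

*A positive test locates the maximizer.* Suppose $T_{a,Q}(x)>0$. By concavity, the minimum of $f_x$ on $Q$ is attained at a vertex. The convex set $S=\{y\in\Omega:f_x(y)\ge\min_Qf_x\}$ thus contains $Q$ and misses $\Gamma$.

If $S\not\subset4\rho\mathbb B$, then $S$ contains a point $y$ with $|y|=4\rho$. The cube $(y+Q)/2\subset S$ has side $\gamma/2$, so it contains a point of $\frac\gamma2\mathbb Z^d$. That point has norm within $\frac12$ of $2\rho$, so it lies in $\Gamma$, a contradiction. Hence $E\subset S\subset\lambda E$.

By $(\ast)$, $S$ meets $Y$. Every maximizer of $f_x$ on $Y$ therefore lies in $S\cap Y\subset Y_{a,Q}$. ∎

### D.2 A network of width $O(s)$

**Lemma D.1.** *Let $Y$ be a translated and dilated copy of the set in Proposition 4.1. For every strictly convex $\psi$ and every cube $X$, the function $\varphi_Y$ agrees on $X$ with the maximum of the $O(s)$ outputs of a network of depth $O(1)$ and width $O(s)$.*

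*Proof.* The three properties in Proposition 4.1 are preserved by affine changes of $y$, so we have pairs $(T_i,Y_i)$ for $Y$. By compactness, $\max_iT_i\ge2\delta$ on $X$ for some $\delta>0$.

For any $d+1$ indices, the image of $X$ under the corresponding functions $T_i$ is a compact null set in $\mathbb R^{d+1}$. We can therefore choose $b_i\in(0,\delta)$, and then $\delta'\in(0,\delta)$, so that each $x\in X$ has $T_i(x)\in[b_i,b_i+\delta']$ for at most $d$ indices.

Put $w_i=\operatorname{clip}((T_i-b_i)/\delta')$. Some $w_i$ equals $1$, and at most $d$ of them lie in $(0,1)$. The first $i$ with $w_i=1$ thus has $c_i\le d+1$ and $\varphi_{Y_i}(x)=\varphi_Y(x)$.

List each $Y_i$, with repetitions, as $y_{i,1},\dots,y_{i,J}$ with a common $J=O(s)$. Define
$$
F(x,z)=\max_{j\le J}\sum_i\big(y_{i,j}\cdot\operatorname{gate}(x,z_i)-\psi(y_{i,j})z_i\big),
$$
where $\operatorname{gate}$ acts on each coordinate of $x$. Then $F(x,e_i)=\varphi_{Y_i}(x)$ on $X$. Lemma B.2 with $K=d+1$ writes $\varphi_Y$ as a maximum of $3KJ$ affine combinations of the quantities $z^r_i$ and $\operatorname{gate}(x,z^r_i)$. These $O(s)$ quantities are computed in depth $O(1)$ and width $O(s)$. ∎

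### D.3 Trading width for depth

Let $s=\lfloor N/C_0\rfloor$, where $C_0\ge1$ is a constant fixed below. Put $\omega=qL^{1/d}\ge(s^2L)^{1/d}$ and $I=\lceil\log_2\omega\rceil$.

For $i=0,\dots,I$, scale the set of Proposition 4.1 to the cube $[-2^i,2^i]^d$. Its subcubes then have side $h_i=2^{i+1}/q$. Put $r_i=\lceil2^{-i}L^{1/d}\rceil$, and take all translates of this copy by the vectors in $(h_i/r_i)\{-r_i,\dots,r_i\}^d$. Let $Y$ be the union of all these copies. Since $L\ge2\log_2N$, their number is
$$
\sum_{i\le I}(2r_i+1)^d=O(L+I)=O(L).
$$

Every $y\in[-2^i,2^i]^d$ is within $\sqrt d\,h_i/r_i\le C4^i/\omega$ of $Y$. If $y$ lies outside the largest cube, then $\operatorname{dist}(y,Y)\le C|y|\le C|y|^2/\omega$. Hence $\operatorname{dist}(y,Y)\le C(1+|y|^2)/\omega$ for all $y$, which is the required covering bound.

To realize $Y$, take $\psi$ and $X$ from Lemma B.1. Group the copies into at most $L/4$ bundles of $O(1)$ copies each. Compute the maximum for each bundle by Lemma D.1, followed by a binary tree of the units
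$$
\max(a,b)=\sigma(a-b)+\sigma(b)-\sigma(-b).
$$
After padding, these subnetworks have a common depth $\log_2s+O(1)$, and their $j$-th layers have $O(\lceil s2^{-j}\rceil)$ neurons.

Start the subnetworks in consecutive layers. Alongside them, carry $\Pi x$, $|x|_1$ and the maximum of the results completed so far. For each $j$, a layer of the whole network contains the $j$-th layer of at most one subnetwork. The width is therefore at most $C_0s\le N$ for a suitable $C_0=C_0(d)$.

Including the final maximum of Lemma B.1, the depth is at most $L/4+\log_2N+O(1)$. This is at most $L$ when $N\ge N_0(d)$ and $L\ge2\log_2N$. ∎

## E Proof of Main Theorem 2.1

**Lower bounds in parts 1 and 2.** Apply Theorem 3.1 and Lemma A.2 with $\delta=0$. Letting $\eta\to0$ and then $R\to\infty$ gives $\mathcal E(\mathcal N(P),\pi)\ge q_{P+1}(\pi)$. A network in $\mathcal N(N,L)$ has size at most
$$
(L-1)N^2+(d+1)N+LN+1\le(d+4)N^2L-1,
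$$
which gives the lower bound in part 2.

**Upper bound in part 1.** Choose $S$ with $|S|\le n$ and $\int\operatorname{dist}(y,S)\,d\pi\le q_n(\pi)+n^{-2}$. Projecting $S$ onto $[-n,n]^d$ increases the integral by at most $\int_{|y|>n}|y|\,d\pi\le M_3n^{-2}$. Rounding to $2^{-b}\mathbb Z^d$ adds at most $\sqrt d\,n^{-2}$. Add grid points if necessary to obtain an $n$-point set $Y$.

The image $\nu$ of $\pi$ under a nearest-point map to $Y$ satisfies $\mathcal W_1(\nu,\pi)\le q_n(\pi)+C(1+M_3)n^{-2}$. Let $n_P$ be the largest $n\le P$ for which the size bound of Theorem 4.1(1) is at most $P$. Then $n_P=(1-o(1))P$, and the upper bound follows. The limit follows from (2.1).

**Upper bound in part 2.** Take $Y$ from Theorem 4.1(2), and define $\nu$ by a nearest-point map as above. Integrating the bound on $\operatorname{dist}(y,Y)$ and using $M_2\le1+M_3$ gives the result.

**Part 3.** Take $\mu$ from Theorem 3.1. For $u\in\mathcal N(P)$, the measure $\nu=(\nabla u)_\#\mu$ has finitely many atoms. By Cauchy–Schwarz, their masses satisfy $\sum_j\nu_j^2\ge(1-\eta)^2/(P+1)$.

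Since $k\ge0$ and $\int k(x,y)\,d\pi(y)=2^{-d/2}e^{-|x|^2/4}\le e^{-2d/9}$, we have
$$
\mathrm{MMD}^2(\nu,\pi)\ge\sum_j\nu_j^2-2e^{-2d/9}.
$$
For KSD, write $r=|x-y|$. From $s_\pi(x)=-x$ and $x\cdot y\ge-r^2/4$ we get
$$
k_\pi(x,y)=(x\cdot y+d-2r^2)e^{-r^2/2}\ge\big(d-\tfrac94r^2\big)e^{-r^2/2}\ge-\tfrac92e^{-1-2d/9}.
$$
The last step is minimization in $r$, with minimum at $r^2=2+4d/9$. Also $k_\pi(x,x)\ge d$. Therefore
$$
\mathrm{KSD}^2(\nu,\pi)\ge d\sum_j\nu_j^2-2e^{-2d/9}.
$$
The assumption on $d$ gives $2e^{-2d/9}\le\varepsilon^2/2$. Both claims follow as $\eta\to0$. ∎

## F Proof of Theorem 2.2

Suppose $\nu$ gives mass at least $w$ to a set $S$ of at most $2P$ points. Let $v_d$ be the volume of the unit ball. Testing with $\sigma(r-\operatorname{dist}(y,S))$ gives
$$
\mathcal W_1(\nu,\pi)\ge r\big(w-2Pv_dr^d\|f\|_\infty\big).
$$
Choose $r$ so that the bracket equals $w/2$. Then $\mathcal W_1(\nu,\pi)\ge c\,w^2(P\|f\|_\infty)^{-1/d}$.

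Choose $P_1<P_2<\cdots$ such that $\delta_P\le c\,4^{-i-2}$ for all $P>P_i$. Let $\mu_i$ be the source of Theorem 3.1 for $\bar P=P_i$ and $\eta=\frac12$, and put $\mu=\sum_{i\ge1}2^{-i}\mu_i$.

Let $P_i<P\le P_{i+1}$ and $u\in\mathcal N(P)$. The component $\mu_{i+1}$ shows that $(\nabla u)_\#\mu$ gives mass at least $2^{-i-2}$ to a set of at most $P+1$ points. The bound above with $w=2^{-i-2}$ completes the proof. ∎
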